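\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\phantom{.} \hfill $\square$}
\newcommand{\gap}{\par\vspace{0.15cm}}

\begin{document}

\title{A Dimension-Free Bravyi-Terhal Bound\\ for Arbitrary Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
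\maketitle

\begin{abstract}
Consider a stabilizer code of positive dimension with $m$ qubits on each of the $n$ vertices of a quotient $\Z^D/\Lambda$, whose generators are supported in balls of radius $\rho\geq 1/2$. We prove that its minimum distance is at most $2\rho\min\{\sqrt{\gamma_D},2\rho\}\,m\,n^{\frac{D-1}{D}}$, where $\gamma_D$ is the Hermite constant. This improves the bound of Arnault, Gaborit, Rozendaal, Saussay and Z\'emor by a factor greater than $2$, which grows linearly with $D$ for fixed $\rho$, and removes their condition on $n$. We then construct codes showing that, for all $D\geq2$ and $\rho\geq1$, our constant is optimal up to an absolute factor. When the distance is counted in vertices instead of qubits, the optimal constant is asymptotic to $2\rho\sqrt{\gamma_D}$ as $\rho/\sqrt D\to\infty$. In these constructions $m$ grows polynomially with $n$. As an application, Abelian Two-Block Group Algebra (2BGA) codes of positive dimension, length $2n$ and generator weight $w\geq3$ have minimum distance at most $4n^{1-\frac{1}{w-2}}$.
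\end{abstract}

\section{Introduction}

\subsection{Motivations}

Many of the best known short quantum codes, such as the Bivariate Bicycle codes of \cite{IBM24}, belong to the family of Abelian 2BGA codes \cite{LP23}. A code of this family with generators of weight $w$ is geometrically local on a quotient $\Z^D/\Lambda$ with $D=w-2$. The lattice $\Lambda$ can be arbitrary, and the dimension $D$ increases with the weight. To understand what locality implies for such codes, it is therefore not enough to know the exponent of $n$ in the Bravyi-Terhal bound. One also has to know how the constant depends on the dimension and on the boundary conditions.

\subsection{Previous results}

Bravyi and Terhal \cite{BT09} proved that local stabilizer codes on $\{1,\ldots,L\}^D$ or $(\Z/L\Z)^D$ have distance $O(L^{D-1})$. Wang and Pryadko \cite{WP22} deduced a bound for Generalised Bicycle codes. Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{AGRSZ25} treated an arbitrary quotient $\Z^D/\Lambda$ with $n$ vertices, $m$ qubits per vertex and generators of radius $\rho$. They obtained
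\begin{equation}\label{eq:old}
d< m\sqrt{\gamma_D}\,(\sqrt D+4\rho)\,n^{\frac{D-1}{D}}\qquad\text{whenever } n^{1/D}\geq 8\rho\sqrt{\gamma_D}.
\end{equation}
Since $\gamma_D$ is of order $D$, this constant is of order $D+\rho\sqrt D$.

Bounds of the same order in $n$ are known for more general connectivity graphs \cite{BK22,LFL26,LD26}. They do not improve the constant of \eqref{eq:old}: that of Lu and Ding \cite{LD26}, for instance, involves the doubling constant of the graph, which is exponential in $D$ for $\Z^D$. Hopkin, Albert and Williamson \cite{HAW26} bound the distance scaling of Abelian 2BGA codes by viewing them as compactified fracton models. In the particular case of the toric code on $\Z^D/\Lambda$, Zou \cite{Z26} bounds the membrane distance by $n$ times the $\ell_1$ norm of any non-zero vector of the dual lattice.

In the other direction, the exponent $\frac{D-1}{D}$ is optimal. This follows from a line of constructions \cite{P23,LWH23,WB24} which was recently completed, for every fixed $D\geq 3$ and without logarithmic loss, by Yuan \cite{Y26}. These codes reach the bound up to factors that depend on $D$. To our knowledge, the true dependence of the constant on $D$ and $\rho$ had not been determined, and it was not known whether the Hermite constant belongs to the problem or only to the proof of \eqref{eq:old}.

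\subsection{Contributions}

Besides the minimum distance $d$, we consider the \emph{block distance} $\delta$, the least number of vertices that carry a non-trivial logical operator. It is the minimum distance of the code when each vertex is regarded as one qudit of dimension $2^m$, and $d\leq m\delta$. Theorem~\ref{thm:upper} states that for $\rho\geq1/2$, with no condition on $n$ or $\Lambda$,
\begin{equation}\label{eq:new}
\frac dm\leq\delta\leq 2\rho\min\{\sqrt{\gamma_D},\,2\rho\}\;n^{\frac{D-1}{D}}.
\end{equation}
The constant is less than half that of \eqref{eq:old}, and it is at most $4\rho^2$ in every dimension.

Our second result is a converse, valid for $D\geq2$ and $\rho\geq1$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:constant}). In a bound that holds for all $m$ and $\Lambda$, the constant of \eqref{eq:new} cannot be divided by more than $12$ for $\delta$, or by more than $67$ for $d/m$. The optimal constant is thus of order $\rho\min\{\rho,\sqrt D\}$. For $\delta$, it lies between $(2\rho-\sqrt D)\sqrt{\gamma_D}$ and $2\rho\sqrt{\gamma_D}$, so the Hermite constant gives its exact asymptotic value when $\rho/\sqrt D\to\infty$.

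The codes that prove this are not LDPC. They need $m$ to be polynomially large in $n$, much as codes meeting the Singleton bound need an alphabet that grows with their length. A variant has $m=1$, but then $\rho$ grows with $n$. We do not determine the best constant when $m$ and $\rho$ are both fixed.

Finally, Theorem~\ref{thm:2BGA} improves the bound of \cite{AGRSZ25} for Abelian 2BGA codes. For two blocks of weight $3$ and length $2n$, it gives $d\leq2.31\,n^{3/4}$ for all $n$, in place of $d\leq14.3\,n^{3/4}$ for $n\geq8192$.

\subsection{High-level overview of Theorems~\ref{thm:upper} and~\ref{thm:lower}}

As in \cite{BT09,AGRSZ25}, the upper bound comes from confining a logical operator to a slab. We cut the slab out of the fibres of a character of the group $\Z^D/\Lambda$. These fibres all have the same size, so no count of integral points is needed. A refinement of the one-dimensional cleaning argument then gives a slab exactly as wide as the generators, with no condition on the number of fibres. Lastly, an integer vector of length at most $2\rho$ has $\ell_1$ norm at most $4\rho^2$. We may therefore choose a character that is short for the $\ell_\infty$ norm, and Minkowski's theorem provides one at no cost in the dimension.

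The converse has a geometric part and an algebraic part. We first show that after erasing slightly fewer vertices than a slab contains, a majority of the vertices are still joined by walks that wind around the torus in every direction modulo $2$ and turn a bounded number of times. This rests on the value of the Cheeger constant of flat tori, recently found by Lai and Sun \cite{LS26}. We then build a code that can be recovered from any such majority. It is obtained from Shamir's threshold scheme \cite{S79}, whose checks are made local by gauging. Gauging is a known technique, used in weight reduction \cite{H21}, Layer codes \cite{WB24} and logical measurement \cite{WY24}. On a torus it normally creates unwanted logical operators of low weight, and the purpose of the winding walks is to remove them.

\subsection{Organisation of the paper}

Section~\ref{sec:codes} fixes our notation for codes. Section~\ref{sec:upper} contains the upper bound and Section~\ref{sec:lower} its converse. Section~\ref{sec:2BGA} deals with Abelian 2BGA codes.

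\section{Stabilizer codes and Abelian 2BGA codes}
\label{sec:codes}

\subsection{Stabilizer and CSS codes}

Up to phases, we identify Pauli operators on $N$ qubits with vectors of $\F_2^{2N}$. Two operators $P,Q$ commute when their symplectic product $[P,Q]$ is zero. A stabilizer code is given by pairwise commuting generators, which span a subspace $S$, and its dimension is $k=N-\dim S$. A \emph{logical operator} is an element of $S^\perp$, and it is \emph{non-trivial} if it is not in $S$. The minimum distance $d$ is the least number of qubits on which a non-trivial logical operator acts. All distance bounds below concern codes with $k\geq1$.

\begin{lemma}[Cleaning Lemma \cite{BT09}]
Let $W$ be a set of qubits that supports no non-trivial logical operator. Then every logical operator agrees on $W$ with a sum of generators, each of which acts on some qubit of $W$.
\end{lemma}

A CSS code is given by two binary codes $C_2\subseteq C_1\subseteq\F_2^N$. Its $X$-generators span $C_2$, its $Z$-generators span $C_1^\perp$, and $k=\dim C_1/C_2$. A set of qubits supports a non-trivial logical operator if and only if it supports a vector of $C_1\setminus C_2$ or of $C_2^\perp\setminus C_1^\perp$.

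\subsection{Abelian 2BGA codes}

Let $G$ be an abelian group of order $n$, written additively, and let $a,b\in\F_2[G]$ be non-zero. The associated 2BGA code \cite{LP23} is the CSS code with $\bH_X=[\mathbf A\,|\,\mathbf B]$ and $\bH_Z=[\mathbf B^\intercal\,|\,\mathbf A^\intercal]$, where $\mathbf A,\mathbf B$ are the matrices of multiplication by $a,b$. It has a left and a right qubit for each element of $G$. The $X$-generator of index $g$ acts on the left qubits $g-\supp(a)$ and the right qubits $g-\supp(b)$. The $Z$-generator of index $g$ acts on the left qubits $g+\supp(b)$ and the right qubits $g+\supp(a)$.

We shall use two reductions from \cite[Section 4]{AGRSZ25}. Translating the support of $a$ or of $b$ only relabels the qubits and the generators. If both supports lie in a subgroup $H$, the code is a direct sum of copies of the code defined by $a,b$ over $H$.

\section{Bravyi-Terhal bound}
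\label{sec:upper}

\subsection{Lattices and the Hermite constant}

From now on, $\Lambda$ is a sublattice of $\Z^D$ of finite index $n$ and $G=\Z^D/\Lambda$. We write $\|\cdot\|$ for the Euclidean norm. The dual lattice
\[\Lambda^*=\{y\in\R^D \,\vert\, \langle y,u\rangle\in\Z\text{ for all }u\in\Lambda\}\]
has determinant $1/n$. We denote by $\lambda=\lambda(\Lambda)$ the length of a shortest non-zero vector of $\Lambda^*$. Since $n\Z^D\subseteq\Lambda$, we have $\lambda\geq1/n$.

The Hermite constant $\gamma_D$ is the largest squared length of a shortest non-zero vector, over all lattices of $\R^D$ of determinant $1$. Hence $\lambda\leq\sqrt{\gamma_D}\,n^{-1/D}$. The Minkowski-Hlawka theorem gives $\gamma_D\geq D/(2\pi e)$. For these facts and the next one, see \cite{C59}.

\begin{theorem}[Minkowski]
\label{thm:minkowski}
A compact symmetric convex subset of $\R^D$ of volume at least $2^D/n$ contains a non-zero vector of $\Lambda^*$.
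\end{theorem}

\subsection{Geometrically-local codes}

\begin{definition}
A stabilizer code with $k\geq1$ and $m$ qubits on each vertex of $G$ is \emph{$\rho$-local} if each of its generators is supported on the image in $G$ of the integer points of a closed Euclidean ball of radius $\rho$. Its \emph{block distance} $\delta$ is the least size of a set of vertices whose qubits support a non-trivial logical operator.
\end{definition}

The centres of the balls are arbitrary points of $\R^D$. If $\rho<1/2$, each generator acts on a single vertex and $\delta=1$, so we assume $\rho\geq1/2$. The width of the generators in a direction $y$ is measured by
\[\tau(y)=\max_{z\in\cZ}\,\langle y,z\rangle,\qquad\text{where } \cZ=\{z\in\Z^D\,\vert\,\|z\|\leq2\rho\}.\]
The set $\cZ$ is symmetric and contains the standard basis $e_1,\ldots,e_D$, so $\tau$ is a norm.

\begin{theorem}
\label{thm:upper}
Let $\rho\geq1/2$. Every $\rho$-local code on $\Z^D/\Lambda$ satisfies
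\[\frac dm\;\leq\;\delta\;\leq\; n\min_{y\in\Lambda^*\setminus\{0\}}\tau(y)\;\leq\;2\rho\min\{\sqrt{\gamma_D},\,2\rho\}\;n^{\frac{D-1}{D}}.\]
\end{theorem}

The bound by $n\min\tau(y)$ can hold with equality for LDPC codes with $m=1$. The $[[t^2+(t+1)^2,1,2t+1]]$ toric codes of \cite{KDP11} have one generator on each unit square of $\Z^2/\Lambda$, where $\Lambda$ is spanned by $(t,t+1)$ and $(t+1,-t)$. Here $\rho=1/\sqrt2$, the norm $\tau$ is the $\ell_1$ norm, and $y=(t,t+1)/n$ gives $d\leq2t+1$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We begin with a one-dimensional statement. The argument of \cite{BT09} gives it with $t+1$ layers in the conclusion, provided that $M$ is large compared with $t^2$.

\begin{lemma}
\label{lem:layers}
Suppose that the qubits of a stabilizer code with $k\geq1$ are partitioned into layers indexed by $\Z/M\Z$, and that each generator is supported on at most $t+1$ consecutive layers, where $t\geq1$. Then some non-trivial logical operator is supported on at most $t$ consecutive layers.
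\end{lemma}

\textit{Proof:} Assume the contrary, so that $M>t$ and the Cleaning Lemma applies to any $t$ consecutive layers. Let $\ell$ be the least number of consecutive layers that support a non-trivial logical operator $P$, and number them $1,\ldots,\ell$. We have $\ell>t$ by assumption and $\ell\leq M-t$ by cleaning. In particular $M\geq2t+1$.

We unroll the code by taking, for each $j\in\Z$, a copy of the layer $j\bmod M$. Let $\pi$ be the linear map that sends a finitely supported operator on these copies to the original qubits, by adding the copies of each layer. Let $T$ be the shift by $M$ layers. Then
\begin{equation}\label{eq:unroll}
[\pi u,\pi v]=\sum_{i\in\Z}[u,T^iv].
\end{equation}
If $I,I'$ are intervals of integers with $|I|+|I'|\leq M+1$, at most one translate of $I'$ by a multiple of $M$ meets $I$. For $u,v$ supported on $I,I'$, the sum \eqref{eq:unroll} then has at most one non-zero term, so $[\pi u,\pi v]=0$ implies $[u,v]=0$.

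Copy each generator onto an interval of $t+1$ integers, and call this copy and its shifts by powers of $T$ the \emph{lifts} of the generator. Copy $P$ onto $[1,\ell]$ to obtain $\tilde P$. Since $2(t+1)\leq M+1$ and $\ell+t+1\leq M+1$, the lifts commute with one another and with $\tilde P$.

By the Cleaning Lemma, $P$ agrees on the layers $2,\ldots,t+1$ with a sum of generators that act on these layers. Each of these generators has exactly one lift that meets $[2,t+1]$, and this lift is supported on $[2-t,2t+1]$. Adding these lifts to $\tilde P$ gives an operator that vanishes on $[2,t+1]$ and commutes with all lifts. We write it as $Q_-+Q_+$, with
\[\supp(Q_-)\subseteq[2-t,1],\qquad\supp(Q_+)\subseteq[t+2,\max\{\ell,2t+1\}].\]
No lift meets both intervals, so $Q_-$ and $Q_+$ each commute with all lifts. By \eqref{eq:unroll}, $\pi Q_-$ and $\pi Q_+$ are logical operators. Their sum is equivalent to $P$, so one of them is non-trivial. But they are supported on at most $t$ and $\max\{\ell-t-1,t\}$ consecutive layers, and both numbers are smaller than $\ell$. This is a contradiction. \qed

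\gap
The layers are provided by the dual lattice. For $y\in\Lambda^*$, the map $x\mapsto\langle y,x\rangle\bmod1$ is a homomorphism from $G$ onto a finite subgroup $\frac1M\Z/\Z$ of $\R/\Z$. Thus $M\langle y,x\rangle$ is an integer for all $x\in\Z^D$. We call its residue modulo $M$ the \emph{$y$-layer} of $x$. Each of the $M$ layers contains exactly $n/M$ vertices.

\gap
\textit{Proof of Theorem~\ref{thm:upper}:} Let $y\in\Lambda^*$ be non-zero and set $t=M\tau(y)$, a positive integer. Two integer points of a ball of radius $\rho$ differ by an element of $\cZ$. Hence each generator is supported on at most $t+1$ consecutive $y$-layers, and Lemma~\ref{lem:layers} gives $\delta\leq tn/M=n\tau(y)$.

We now choose $y$ in two ways. A shortest non-zero vector of $\Lambda^*$ satisfies $\tau(y)\leq2\rho\lambda\leq2\rho\sqrt{\gamma_D}\,n^{-1/D}$. Next, Theorem~\ref{thm:minkowski} applied to a cube gives a non-zero $y\in\Lambda^*$ with $\|y\|_\infty\leq n^{-1/D}$. Every $z\in\cZ$ has integer coordinates, so $\|z\|_1\leq\|z\|^2\leq4\rho^2$, and this second vector satisfies $\tau(y)\leq4\rho^2n^{-1/D}$. \qed

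\section{Optimality of the bound}
\label{sec:lower}

\subsection{Statements}

In this section $D\geq2$ and $\rho\geq1$. We set
\[\beta=\min_{\|y\|=1}\tau(y)\leq2\rho .\]
Theorem~\ref{thm:upper} gives $\delta\leq2\rho\lambda n$ on every quotient. We show that this is nearly reached on every quotient of large enough diameter.

\begin{theorem}
\label{thm:lower}
Let $D\geq2$, $\rho\geq1$ and $0<\eps<1$. There are $\lambda_0,\nu>0$, depending only on $D,\rho,\eps$, with the following property. For every $\Lambda\subseteq\Z^D$ with $\lambda(\Lambda)\leq\lambda_0$ and every integer $m\geq n^\nu$, there is a $\rho$-local code on $\Z^D/\Lambda$ with $m$ qubits per vertex such that
\[\delta\geq(1-\eps)\,\beta\lambda n\qquad\text{and}\qquad d\geq0.18\,m\,\delta .\]
\end{theorem}

Let $\kappa(D,\rho)$ and $\kappa'(D,\rho)$ be the suprema of $\delta/n^{\frac{D-1}{D}}$ and $d/(mn^{\frac{D-1}{D}})$ over all $\Lambda$, all $m$ and all $\rho$-local codes. These are the best possible constants in Theorem~\ref{thm:upper}.

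\begin{corollary}
\label{cor:constant}
Let $D\geq2$, $\rho\geq1$ and $B=2\rho\min\{\sqrt{\gamma_D},2\rho\}$.
\begin{enumerate}
\item We have $B/12\leq\kappa(D,\rho)\leq B$ and $B/67\leq\kappa'(D,\rho)\leq B$.
\item We have $(2\rho-\sqrt D)\sqrt{\gamma_D}\leq\kappa(D,\rho)\leq2\rho\sqrt{\gamma_D}$.
\item There is a sequence of codes in dimension $D$ with $m=1$ that are $\rho'$-local, for radii $\rho'$ varying along the sequence, such that $n^{1/D}/\rho'\to\infty$ and $d\geq\frac13\rho'\sqrt{\gamma_D}\,n^{\frac{D-1}{D}}$.
\end{enumerate}
\end{corollary}

If the balls are required to be centred at vertices, it suffices to increase their radius by $\sqrt D/2$. The asymptotic value $2\rho\sqrt{\gamma_D}$ given by the second item is therefore the same for that convention.

\subsection{Walks avoiding a small set of vertices}

We need two results on the torus $\R^D/\Lambda$.

\begin{theorem}[Banaszczyk \cite{B93}]
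\label{thm:covering}
Every point of $\R^D$ is at distance at most $D/(2\lambda)$ from $\Lambda$.
\end{theorem}

\begin{theorem}[Lai and Sun \cite{LS26}]
\label{thm:cheeger}
The Cheeger constant of $\R^D/\Lambda$ equals $4\lambda$. In particular, every open subset $\Omega$ with smooth boundary satisfies $\mathrm{area}(\partial\Omega)\geq4\lambda\min\{\vol(\Omega),\,n-\vol(\Omega)\}$.
\end{theorem}

A \emph{walk} is given by a vertex $x_0\in G$ and a sequence of steps $z_1,\ldots,z_l\in\cZ\setminus\{0\}$. It visits the vertices $x_j=x_{j-1}+z_j$, and it \emph{avoids} a set $E$ if none of $x_0,\ldots,x_l$ is in $E$. A \emph{run} is a walk of at most $n$ steps, all equal. For $v\in\Z^D$, the \emph{staircase} from $x$ to $x+v$ makes $|v_1|$ steps $\pm e_1$, then $|v_2|$ steps $\pm e_2$, and so on. When $\|v\|_\infty\leq n$, it is made of at most $D$ runs.

Let $\mu$ denote the uniform probability measure on $G$, and also that on $\R^D/\Lambda$. The constants implied by $O(\cdot)$ depend only on $D$ and $\rho$. For the next two lemmas we fix $0<\theta<1/2$, we assume that $L=1/\lambda$ is at least $\theta^{-4}$, and we fix $E\subseteq G$ with $\mu(E)\leq2\beta\lambda$. Recall that $L\leq n$. For a uniform vertex $x$, the union bound gives
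\begin{equation}\label{eq:stair}
\Pr[\text{the staircase from $x$ to $x+v$ meets }E]\leq(\|v\|_1+1)\mu(E)=O\Big(\frac{\|v\|_1+1}{L}\Big).
\end{equation}

Set $R=\lceil\theta^4L\rceil\leq L$. We call $x$ \emph{good} if the staircase from $x$ to $x+v$ avoids $E$ for at least half of the vectors $v\in\{0,\ldots,R-1\}^D$. Let $F\supseteq E$ be the set of the other vertices. Let $\Delta(x,x')$ be the least number of runs in a walk from $x$ to $x'$ that avoids $E$. We join two good vertices when $\Delta(x,x')\leq D$, and call the connected components of the resulting graph \emph{clusters}.

\begin{lemma}
\label{lem:clusters}
We have $\mu(F)=O(\theta^4)$. Moreover, there is an integer $J_0$, depending only on $D$ and $\theta$, such that $\Delta(x,x')\leq J_0$ whenever $x,x'$ are in the same cluster.
\end{lemma}

\textit{Proof:} The first claim follows from \eqref{eq:stair} and Markov's inequality.

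Consider the points of a coset of $\Lambda$ that lie in $\{0,\ldots,R-1\}^D$. Their Voronoi cells have volume $n$ and disjoint interiors. By Theorem~\ref{thm:covering}, they lie in a cube of side $R+DL\leq(D+1)L$. So there are at most $((D+1)L)^D/n$ such points. It follows that for a good vertex $x$, the number of $x'$ with $\Delta(x,x')\leq D$ is at least
\[\frac{R^D}{2}\cdot\frac{n}{((D+1)L)^D}\geq\frac np,\qquad\text{where }p=\big\lceil2(D+1)^D\theta^{-4D}\big\rceil.\]
Choose a maximal set of good vertices, called centres, at pairwise $\Delta$-distance greater than $2D$. Their $\Delta$-balls of radius $D$ are disjoint, so there are at most $p$ centres. Every good vertex is within $2D$ of a centre. Given a path from $x$ to $x'$ in a cluster, replace each of its vertices by such a centre. Consecutive centres are within $5D$ of each other, and after removing loops at most $p$ of them remain. Hence $\Delta(x,x')\leq4D+5D(p-1)$, and we may take $J_0=5Dp$. \qed

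\gap
The next lemma transfers Theorem~\ref{thm:cheeger} to the discrete setting.

\begin{lemma}
\label{lem:giant}
If no cluster has more than $n/2$ vertices, then $\mu(E)\geq(1-O(\theta))\,2\beta\lambda$.
\end{lemma}

\textit{Proof:} We may assume that $\theta$ is small. We identify a subset of $G$ with the union of the cubes $x+[0,1)^D$ over its elements, which has the same measure in $\R^D/\Lambda$. Integrals are taken with respect to $\mu$. Let $f_i$ be the indicator functions of the clusters. Fix a smooth probability density $\phi$ supported in the unit ball, set $\sigma=\theta L$ and $\phi_\sigma(x)=\sigma^{-D}\phi(x/\sigma)$, and define
\[u_i=f_i*\phi_\sigma,\qquad u_E=\one_E*\phi_\sigma,\qquad u_F=\one_F*\phi_\sigma.\]
We shall bound $I=\int\max_i\|\nabla u_i\|$ from both sides.

\gap
\emph{Lower bound.} Let $x\in G$ and $v\in\Z^D$ with $\|v\|_\infty\leq\sigma+1$. The vertices $x$ and $x+v$ are in the same cluster, unless one of them is in $F$ or the staircase between them meets $E$. By \eqref{eq:stair} and Lemma~\ref{lem:clusters}, this exception has probability $O(\theta)$ for a uniform $x$. Conditioning on the fractional part of $x$, we get $\sum_i\int|f_i(x+v)-f_i(x)|=O(\theta)$ for every real vector $v$ with $\|v\|\leq\sigma$. Averaging over $v$ gives
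\begin{equation}\label{eq:L1}
\sum_i\int|u_i-f_i|=O(\theta).
\end{equation}

Let $g_i=\max\{u_i-\frac12,0\}$. Since $\sum_iu_i\leq1$, the sets $\{g_i>0\}$ are pairwise disjoint, and so $I\geq\sum_i\int\|\nabla g_i\|$. Each of these sets has measure at most $\int f_i+2\int|u_i-f_i|\leq\frac12+O(\theta)$. Consequently, for $t>0$, the measure $q$ of $\{g_i>t\}$ satisfies $\min\{q,1-q\}\geq(1-O(\theta))q$. For almost every $t$ this set has smooth boundary, by Sard's theorem. The coarea formula and Theorem~\ref{thm:cheeger} now give
\[\int\|\nabla g_i\|\geq(1-O(\theta))\,4\lambda\int g_i .\]
Finally $g_i\geq\frac12f_i-|u_i-f_i|$ and $\sum_i\int f_i=1-\mu(F)$. Using \eqref{eq:L1}, we obtain
\begin{equation}\label{eq:Ilower}
I\geq(1-O(\theta))\,2\lambda .
\end{equation}

\emph{Upper bound.} Set $r=\lceil\theta^3L\rceil\leq n$ and let $z\in\cZ$. Two good vertices joined by a run that avoids $E$ are in the same cluster. Hence, for all $i$ and $x$,
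\[|f_i(x+rz)-f_i(x)|\leq\one_F(x)+\one_F(x+rz)+\sum_{t=1}^r\one_E(x+tz).\]
After convolution, the same inequality holds for $u_i,u_F,u_E$. The second derivatives of $u_i$ are $O(\sigma^{-2})$ because $|f_i|\leq1$. Dividing by $r$ and using Taylor's formula, we get $|\langle\nabla u_i(x),z\rangle|\leq u_E(x)+\eta_z(x)$, where
\[\eta_z(x)=\frac{u_F(x)+u_F(x+rz)}{r}+\frac1r\sum_{t=1}^r|u_E(x+tz)-u_E(x)|+O\Big(\frac r{\sigma^2}\Big)\]
does not depend on $i$. Since $\int\|\nabla u_E\|=O(\mu(E)/\sigma)$, we have
\[\int\eta_z=O\Big(\frac{\mu(F)}{r}+\frac{r\mu(E)}{\sigma}+\frac r{\sigma^2}\Big)=O(\theta\lambda).\]
By definition of $\beta$, we have $\beta\|\nabla u_i\|\leq\tau(\nabla u_i)\leq u_E+\sum_{z\in\cZ}\eta_z$ for all $i$. Therefore $\beta I\leq\mu(E)+O(\theta\lambda)$. Together with \eqref{eq:Ilower}, this proves the lemma. \qed

\gap
So far we have tolerated the erasure of almost two slabs. If less than one slab is erased, we can apply these lemmas to the double covers of $G$, which yields more. When a walk satisfies $x_i=x_j$ with $i<j$, the vector $z_{i+1}+\cdots+z_j$ belongs to $\Lambda$, and we call it a \emph{period} of the walk. The walk is \emph{winding} if no non-zero homomorphism $\Lambda\to\F_2$ vanishes on all its periods.

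\begin{lemma}
\label{lem:winding}
Let $0<\eps<1$. There are $\lambda_0>0$ and an integer $J$, depending only on $D,\rho,\eps$, such that the following holds when $\lambda\leq\lambda_0$. For every $E\subseteq G$ with $|E|\leq(1-\eps)\beta\lambda n$, there is a set $A\subseteq G\setminus E$ with $|A|>n/2$, any two vertices of which are joined by a winding walk that avoids $E$ and is made of at most $J$ runs.
\end{lemma}

\textit{Proof:} Choose $\theta$ so that the term $O(\theta)$ in Lemma~\ref{lem:giant} is smaller than $\eps$, and take $\lambda_0\leq\theta^4$. Let $\chi:\Lambda\to\F_2$ be a non-zero homomorphism, with kernel $\Lambda_\chi$. From $2\Lambda\subseteq\Lambda_\chi\subseteq\Lambda$ we get $\lambda/2\leq\lambda(\Lambda_\chi)\leq\lambda$. The preimage of $E$ in $\Z^D/\Lambda_\chi$ thus has density at most $(1-\eps)\,2\beta\lambda(\Lambda_\chi)$. By Lemma~\ref{lem:giant}, one of its clusters contains more than $n$ of the $2n$ vertices of $\Z^D/\Lambda_\chi$.

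Let $A_\chi$ be the image of this cluster in $G$, so that $|A_\chi|>n/2$. A run in the cover projects to at most two runs. By Lemma~\ref{lem:clusters}, any two vertices of $A_\chi$ are therefore joined by at most $2J_0$ runs avoiding $E$. Moreover, some vertex $x_\chi\in A_\chi$ has both its preimages in the cluster. A walk between them projects to a closed walk at $x_\chi$ that avoids $E$, has at most $2J_0$ runs, and has a period on which $\chi$ does not vanish.

Let $A$ be any one of the sets $A_\chi$. It meets all the others, so each $x\in A$ is joined to each $x_\chi$ by at most $4J_0$ runs avoiding $E$. To go from $x$ to $x'\in A$, we first travel to $x_\chi$, follow the closed walk and return to $x$, for each $\chi$ in turn. We then go to $x'$. This walk is winding and has at most $J=10\cdot2^DJ_0$ runs. \qed

\subsection{Construction of the code}

Fix $\eps$, let $\lambda_0$ and $J$ be given by Lemma~\ref{lem:winding}, and assume $\lambda\leq\lambda_0$. Let $\cW$ be the set of winding walks with distinct endpoints that are made of at most $J$ runs. Then
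\begin{equation}\label{eq:count}
|\cW|\leq n\big(|\cZ|(n+1)\big)^J.
\end{equation}

We first define a classical code, in which shares are transported along these walks. Let $\F$ be the field with $2^{\lceil\log_2n\rceil}$ elements, and choose distinct elements $\xi_x\in\F$ for $x\in G$. Set $s=\lfloor n/2\rfloor$ and $h_x=(1,\xi_x,\ldots,\xi_x^{s-1})\in\F^s$. Any $s$ of the vectors $h_x$ are linearly independent. Let $U$ be the $\F$-vector space of families $f=(f_\omega)_{\omega\in\cW}$, with $f_\omega\in\F^s$, such that for each $x\in G$ there is a scalar $c_x(f)\in\F$ with
\[\sum_{\omega\text{ with endpoint }x}f_\omega=c_x(f)\,h_x .\]
Each walk has two endpoints and $\F$ has characteristic $2$, so
\begin{equation}\label{eq:sum}
\sum_{x\in G}c_x(f)\,h_x=0\qquad\text{for all }f\in U.
\end{equation}
We define the linear form $\psi(f)=\sum_xc_x(f)\,\xi_x^s$ on $U$, and we set $V=\ker\psi$.

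\gap
We now define the quantum code. At a vertex $x$ we store
\begin{itemize}
\item an element $\alpha(x,z)\in V$ for each $z\in\cZ\setminus\{0\}$,
\item an element $\varphi(\omega,x)\in\F^s$ for each $\omega\in\cW$ that visits $x$.
\end{itemize}
After choosing bases of $V$ and $\F^s$ over $\F_2$, a configuration $(\alpha,\varphi)$ is a binary vector, and we take one qubit for each of its coordinates. We write $\bar\alpha(x,z)=\alpha(x,z)+\alpha(x+z,-z)$, so that $\bar\alpha(x+z,-z)=\bar\alpha(x,z)$.

Let $C_1$ be the set of configurations that satisfy the following conditions.
\begin{itemize}
\item[(Z1)] $\bar\alpha(x,z)+\bar\alpha(x+z,z')=\bar\alpha(x,z+z')$, whenever $z,z',z+z'\in\cZ\setminus\{0\}$ and $\langle z,z'\rangle\geq0$.
\item[(Z2)] $\varphi(\omega,x)+\varphi(\omega,x+z)=\bar\alpha(x,z)_\omega$, whenever $\omega$ makes the step $z$ from $x$.
\item[(Z3)] For each $x$, the sum of $\varphi(\omega,x)$ over the walks $\omega$ with endpoint $x$ belongs to $\F h_x$.
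\end{itemize}
Each condition is a system of binary linear equations, and we take these equations as $Z$-generators. The $X$-generators are the following configurations, where $v\in V$ and all unspecified entries are zero.
\begin{itemize}
\item[(X1)] For a vertex $x$: $\alpha(x,z)=v$ for all $z$, and $\varphi(\omega,x)=v_\omega$ for all $\omega$ that visit $x$.
\item[(X2)] For a pair $(x,z)$: $\alpha(x,z)=\alpha(x+z,-z)=v$.
\end{itemize}
Let $C_2$ be their span. The generators (X2) span the configurations with $\bar\alpha=0$ and $\varphi=0$. Hence $(\alpha,\varphi)\in C_2$ if and only if there is a map $g:G\to V$ such that
\begin{equation}\label{eq:gauge}
\bar\alpha(x,z)=g(x)+g(x+z)\qquad\text{and}\qquad\varphi(\omega,x)=g(x)_\omega
\end{equation}
for all $x,z,\omega$. Such a configuration satisfies (Z1) and (Z2), and it satisfies (Z3) because $g(x)\in U$. So $C_2\subseteq C_1$, and we have defined a CSS code.

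Its generators lie in balls of radius $\rho$. Those of types (X1) and (Z3) act on one vertex. Those of types (X2) and (Z2) act on $x$ and $x+z$, which lie in the ball centred at $x+z/2$. Those of type (Z1) act on $x$, $x+z$ and $x+z+z'$. These points lie in the ball centred at $x+(z+z')/2$, since $\|z-z'\|\leq\|z+z'\|\leq2\rho$.

\gap
For $f\in U$, let $\hat f\in C_1$ be the configuration with $\alpha=0$ and $\varphi(\omega,x)=f_\omega$. Taking $g$ constant in \eqref{eq:gauge} shows that $\hat f\in C_2$ when $f\in V$. Because the walks are winding, the code has no logical operators of type $X$ other than these.

\begin{lemma}
\label{lem:logical}
Every element of $C_1$ is of the form $c+\hat f$, with $c\in C_2$ and $f\in U$.
\end{lemma}

\textit{Proof:} Let $(\alpha,\varphi)\in C_1$, and view $\bar\alpha$ as a $\Lambda$-periodic function of $x\in\Z^D$. For $i\neq j$ we have $e_i+e_j\in\cZ$, so two applications of (Z1) show that $\bar\alpha$ sums to zero around each unit square. Hence there is a map $g:\Z^D\to V$ with $\bar\alpha(x,z)=g(x)+g(x+z)$ for $z=\pm e_i$. This identity extends to all $z\in\cZ\setminus\{0\}$ by induction on $\|z\|_1$. Indeed, if $z_i\neq0$, we apply (Z1) to the decomposition of $z$ into $z-\mathrm{sign}(z_i)e_i$ and $\mathrm{sign}(z_i)e_i$.

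Since $\bar\alpha$ is periodic, for $u\in\Lambda$ the element $\chi(u)=g(x)+g(x+u)$ does not depend on $x$, and $\chi:\Lambda\to V$ is a homomorphism. Let $u$ be a period of $\omega\in\cW$. Summing (Z2) along the corresponding closed part of $\omega$ gives $\chi(u)_\omega=0$. As $\omega$ is winding, every binary coordinate of the homomorphism $u\mapsto\chi(u)_\omega$ is then zero. This holds for all $\omega$, so $\chi=0$ and $g$ is defined on $G$.

Let $c\in C_2$ be the configuration with the same $\alpha$ and with second component $g(x)_\omega$. The difference $(\alpha,\varphi)-c$ belongs to $C_1$ and has zero first component. By (Z2), its second component takes a constant value $f_\omega$ along each walk $\omega$. By (Z3), $f\in U$. \qed

\begin{lemma}
\label{lem:erasure}
The code has $k\geq1$, and no set $E\subseteq G$ with $|E|\leq(1-\eps)\beta\lambda n$ supports a non-trivial logical operator.
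\end{lemma}

\textit{Proof:} Let $A$ be given by Lemma~\ref{lem:winding}. We have $|A|\geq s+1$ and $|G\setminus A|\leq s$.

We first show that if $c\in C_2$, $f\in U$ and $c+\hat f$ is supported on $E$, then $f\in V$. Write $c+\hat f=(\alpha,\varphi)$, and let $g$ be associated with $c$ by \eqref{eq:gauge}. Along a walk that avoids $E$ we have $\bar\alpha=0$, so $g$ takes a constant value $v\in V$ on $A$. If $\omega$ has an endpoint $x\in A$, then $0=\varphi(\omega,x)=(v+f)_\omega$. Hence $c_x(v+f)=0$ for all $x\in A$. The vectors $h_x$ with $x\notin A$ are independent, so by \eqref{eq:sum} all the scalars $c_x(v+f)$ vanish. Thus $\psi(f)=\psi(v+f)=0$, as claimed. By Lemma~\ref{lem:logical}, $E$ supports no vector of $C_1\setminus C_2$.

Next, since $|A|\geq s+1$, solving a Vandermonde system gives scalars $(c_x)_{x\in A}$ with $\sum c_xh_x=0$ and $\sum c_x\xi_x^s=1$. Fix $x_0\in A$. For each other $x\in A$, choose a walk $\omega_x\in\cW$ from $x_0$ to $x$ that avoids $E$. Set $f_{\omega_x}=c_xh_x$, and $f_\omega=0$ for all other walks. The sum at $x_0$ is $\sum_{x\neq x_0}c_xh_x=c_{x_0}h_{x_0}$, so $f\in U$ and $\psi(f)=1$. By Lemma~\ref{lem:logical}, $C_1$ is spanned by $C_2$ and the configurations $\widehat{tf}$ with $t\in\F$, all of which vanish on $E$. A vector of $C_2^\perp$ supported on $E$ is therefore in $C_1^\perp$.

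Finally $\hat f\notin C_2$, since otherwise the first paragraph, with $c=\hat f$, would give $f\in V$. Hence $k\geq1$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:constant}}

\textit{Proof of Theorem~\ref{thm:lower}:} By Lemma~\ref{lem:erasure}, the code above is $\rho$-local and its block distance exceeds $(1-\eps)\beta\lambda n$. Each vertex carries at most $m_0=|\cZ|\,|\cW|\,s\lceil\log_2n\rceil$ qubits. We bring this number to exactly $m_0$ by adding qubits fixed by single-qubit generators. By \eqref{eq:count}, we have $50m_0\leq n^\nu$ for some $\nu\geq1$ that depends only on $D,\rho,\eps$.

Let $m\geq n^\nu$. Decreasing $\lambda_0$ if necessary, we may assume that $m$ is large, since $n\geq1/\lambda$. With $H_2$ the binary entropy, we have $1-H_2(0.18)-0.18\log_23>0.03$. The quantum Gilbert-Varshamov bound \cite{CRSS97} therefore provides an $[[m,m_0]]$ stabilizer code of distance at least $0.18\,m$. We encode the qubits of each vertex with this code, which preserves both the locality and the block distance $\delta$. A non-trivial logical operator of the concatenated code acts as a non-trivial logical operator of the inner code on at least $\delta$ vertices. Hence $d\geq0.18\,m\delta$. \qed

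\gap
It remains to estimate $\beta$.

\begin{lemma}
\label{lem:beta}
We have $\beta\geq2\rho-\sqrt D$ and $\beta\geq\frac1{\sqrt8}\min\{2\rho,\,4\rho^2/\sqrt D\}$.
\end{lemma}

\textit{Proof:} Let $\|y\|=1$, and let $y'\neq0$ be obtained by setting some coordinates of $y$ to zero. Rounding the coordinates of $2\rho y'/\|y'\|$ towards zero gives an element of $\cZ$, so
\[\tau(y)\geq2\rho\|y'\|-\|y'\|_1.\]
The choice $y'=y$ gives the first inequality. For the second, let $y'$ keep the $q=\min\{D,\lfloor4\rho^2\rfloor\}$ coordinates of largest absolute value. The sign vector of $y'$ is in $\cZ$, so $\|y'\|_1\leq\tau(y)$, and consequently $\|y'\|\leq\tau(y)/\rho$. If $q<D$, each remaining coordinate has absolute value at most $\tau(y)/q\leq\tau(y)/(2\rho^2)$. Hence
\[1\leq\tau(y)^2\Big(\frac1{\rho^2}+\frac D{4\rho^4}\Big)\leq8\,\tau(y)^2\max\Big\{\frac1{4\rho^2},\frac D{16\rho^4}\Big\},\]
which is the second inequality. \qed

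\gap
\textit{Proof of Corollary~\ref{cor:constant}:} The upper bounds are given by Theorem~\ref{thm:upper}. Take a lattice of determinant $1$ whose dual has a shortest vector of length $\sqrt{\gamma_D}$. Multiply one of its bases by a large integer $j$ and round the coordinates to integers. The resulting lattices $\Lambda_j\subseteq\Z^D$, of index $n_j$, satisfy $n_j\to\infty$ and $\lambda(\Lambda_j)\,n_j^{1/D}\to\sqrt{\gamma_D}$, by continuity of the length of a shortest vector. Applying Theorem~\ref{thm:lower} to them and letting $\eps\to0$, we obtain
\[\kappa(D,\rho)\geq\beta\sqrt{\gamma_D}\qquad\text{and}\qquad\kappa'(D,\rho)\geq0.18\,\beta\sqrt{\gamma_D}.\]
The second item follows from Lemma~\ref{lem:beta}. The same lemma and $\gamma_D\geq D/(2\pi e)$ give $\beta\sqrt{\gamma_D}\geq B/\sqrt{16\pi e}\geq B/12$, whence the first item.

For the third item, apply Theorem~\ref{thm:lower} to $\Lambda_j$ with $\rho=50\sqrt D$, $\eps=0.01$ and $m=b^D$, where $b$ is a large enough integer. Place the $m$ qubits of each vertex $x$ on the vertices $bx+\{0,\ldots,b-1\}^D$ of $\Z^D/b\Lambda_j$. This quotient has $n=b^Dn_j$ vertices and now carries one qubit per vertex. The code is $\rho'$-local with $\rho'=b(\rho+\sqrt D/2)$, so $n^{1/D}/\rho'\to\infty$. Moreover
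\[\frac{d}{\rho'\sqrt{\gamma_D}\,n^{\frac{D-1}{D}}}\geq0.18\cdot0.99\cdot\frac{2\rho-\sqrt D}{\rho+\sqrt D/2}\,(1-o(1)),\]
which exceeds $1/3$ for large $j$. \qed

\section{Minimum distance bound for Abelian 2BGA codes}
\label{sec:2BGA}

Abelian 2BGA codes are $1$-local with $m=2$ \cite{AGRSZ25}, so Theorem~\ref{thm:upper} applies to them. We get a better constant by using Lemma~\ref{lem:layers} directly, with the actual shape of the generators.

\begin{theorem}
\label{thm:2BGA}
Consider an Abelian 2BGA code of length $2n$ and dimension $k\geq1$, defined by non-zero elements $a,b$ of weights $w_a,w_b$. If $D=w_a+w_b-2\geq1$, then
\[d\leq\frac{4}{(w_aw_b)^{1/D}}\;n^{\frac{D-1}{D}} .\]
\end{theorem}

\textit{Proof:} The bound is non-decreasing in $n$. By the reductions of Section~\ref{sec:codes}, we may thus assume that both supports contain $0$ and that together they generate $G$. As in \cite{AGRSZ25}, we map $e_1,\ldots,e_D$ to the non-zero elements of $\supp(a)$, followed by those of $\supp(b)$. This identifies $G$ with a quotient $\Z^D/\Lambda$, and the two supports with the images of
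\[S_a=\{0,e_1,\ldots,e_{w_a-1}\}\qquad\text{and}\qquad S_b=\{0,e_{w_a},\ldots,e_D\}.\]

Let $\tau'(y)$ be the maximum of $\langle y,z-z'\rangle$ over the pairs $z,z'$ that both lie in $S_a$ or both lie in $S_b$. This is a norm. Its unit ball is the product of two sets of the form
\[\{(y_1,\ldots,y_r)\,\vert\,\max(0,y_1,\ldots,y_r)-\min(0,y_1,\ldots,y_r)\leq1\},\]
with $r=w_a-1$ and $r=w_b-1$. Such a set has volume $r+1$: according to which of $0,y_1,\ldots,y_r$ is smallest, it splits into $r+1$ images of the unit cube by linear maps of determinant $\pm1$. The unit ball of $\tau'$ therefore has volume $w_aw_b$. By Theorem~\ref{thm:minkowski}, there is a non-zero $y\in\Lambda^*$ with $\tau'(y)\leq2(w_aw_bn)^{-1/D}$.

Consider the $M$ $y$-layers of $G$, and set $t=M\tau'(y)$, a positive integer. Each of $\supp(a)$ and $\supp(b)$ lies in at most $t+1$ consecutive layers. After translating them separately, we may assume that both lie in the layers $0,\ldots,t$. Every generator is then supported on at most $t+1$ consecutive layers, and each layer carries $2n/M$ qubits. Lemma~\ref{lem:layers} gives $d\leq2nt/M=2n\tau'(y)$, which proves the theorem. \qed

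\end{document}
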